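\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Multi-Task Averaging with a Learned Graph\\ Is Nearly Complete for Scalar Normal Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-task averaging (MTA) estimates $T$ means by smoothing the sample averages over a graph of non-negative task similarities. We determine how much this form can cost when the graph is learned from the data. Suppose the sample averages are scalar, independent and normal, with a common known variance $\tau^2$. Then for every estimator there is an MTA estimator whose summed squared-error risk is larger by at most $\tau^2(1+\frac12+\dots+\frac1T)$, simultaneously for all mean vectors. This constant is the best possible for every $T$, and the graph can be a path, with infinite weights pooling tasks. For posterior means and convexly penalized least squares, the path is found by one sort and one isotonic regression, and the bound holds for any iid errors of finite variance. The proof rests on a new rearrangement inequality for gradients of convex functions. We also give logarithmic bounds for known unequal variances, and show that the cost is linear in $T$ when vector-valued tasks must share one graph.
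\end{abstract}

\section{Introduction}
\label{sec:intro}
Many multi-task methods treat the tasks as the nodes of a graph and pull each estimate toward those of its neighbors. \citet{FGF} studied this idea in the setting of \citet{Stein}, the joint estimation of $T$ means, and called the result \emph{multi-task averaging} (MTA). They found the best similarity for two tasks, proposed constant similarities for more tasks, and showed that James--Stein shrinkage toward the average has MTA form. In their simulations, a graph built from the true means did much better than the graphs built from data.

This leaves a basic question: how good can MTA be if the graph is learned as well as possible? There are reasons to expect a serious limitation. Non-negative similarities can only attract. They have no evident way to express negative correlation between tasks, sparsity, low rank, or most other structure that a prior can express.

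We answer the question exactly for independent scalar normal sample averages with a common known variance $\tau^2$. For \emph{every} estimator $\tilde Y$ there is a rule for choosing the graph from the data such that the MTA estimate $Y^*$ satisfies
\begin{equation}\label{eq:main}
E\|Y^*-\mu\|^2\le E\|\tilde Y-\mu\|^2+\tau^2H_T\quad\text{for all }\mu\in\R^T,
\qquad H_T=\sum_{k=1}^T\frac1k .
\end{equation}
No smaller constant works. The sample averages have risk $\tau^2T$, so the relative cost is about $(\ln T)/T$, or $1.4\%$ for $500$ tasks. Up to this term, MTA estimators form an essentially complete class, and all of multi-task estimation in this model reduces to the estimation of non-negative task similarities.

The construction sorts the tasks by a pilot estimate and corrects the pilot by an isotonic regression. For a fixed order, it is classical that such a regression absorbs $\tau^2H_T$ of noise. Our order depends on the same noise, and a general data-dependent order can absorb all $\tau^2T$ of it. The key result is that an order given by the gradient of a convex function is never worse than a fixed order. This suffices because every admissible estimator in the normal model is such a gradient.

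Section~\ref{sec:mta} gives the construction and Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:theory} states the rearrangement inequality (Theorem~\ref{thm:rearr}), the main result (Theorem~\ref{thm:price}), and the results for non-normal errors, unequal variances and vectors. Section~\ref{sec:apps} applies them to Bayes, minimax and empirical Bayes estimation.

\section{Multi-Task Averaging with a Learned Graph}
\label{sec:mta}

\begin{table}[t]
\caption{Notation}\label{tab:notation}
\centering
\begin{tabular}{l|l}
\hline
$T$, $N_t$ & number of tasks, and sample size of task $t$\\
$\mu$, $\bar Y$, $Z$ & true means, sample averages, and errors $Z=\bar Y-\mu$\\
$\Sigma$ & diagonal covariance of $\bar Y$, with $\Sigma_{tt}=\sigma_t^2/N_t>0$\\
$\langle a,b\rangle_\Sigma$, $\|a\|_\Sigma$ & the inner product $a^\top\Sigma^{-1}b$ and its norm\\
$R(\mu,\hat Y)$, $R_\Sigma(\mu,\hat Y)$ & the risks $E\|\hat Y-\mu\|^2$ and $E\|\hat Y-\mu\|_\Sigma^2$\\
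$\tilde Y$, $Y^*$ & pilot estimate and MTA estimate\\
$\pi$ & an order of the tasks, with task $\pi(k)$ in position $k$\\
$\C_\pi$ & the cone $\{v: v_{\pi(1)}\ge\dots\ge v_{\pi(T)}\}$\\
$H_n$ & the harmonic number $1+\frac12+\dots+\frac1n$\\
\hline
\end{tabular}
\end{table}

Task $t$ supplies $N_t$ iid samples $Y_{ti}$ with mean $\mu_t$ and variance $\sigma_t^2$, independently of the other tasks. Table~\ref{tab:notation} collects the notation. For a symmetric similarity matrix $A$ with non-negative entries, the MTA estimate is
\begin{equation}\label{eq:mta}
Y^*=\argmin_{x\in\R^T}\ \sum_{t=1}^T\frac{(\bar Y_t-x_t)^2}{\Sigma_{tt}}+\sum_{r<s}A_{rs}(x_r-x_s)^2 .
\end{equation}
For finite $A$ this is $(I+\Sigma L)^{-1}\bar Y$, where $L$ is the graph Laplacian of $A$. We have absorbed the factor $\gamma/T$ of \citet{FGF} into $A$. We also allow $A_{rs}=\infty$, which stands for the constraint $x_r=x_s$. Section~\ref{sec:price} shows that finite weights do arbitrarily nearly as well.

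An \emph{MTA estimator} is \eqref{eq:mta} with $A$ a measurable function of the data. Constant MTA and minimax MTA are examples. Each coordinate of $Y^*$ lies between $\min_t\bar Y_t$ and $\max_t\bar Y_t$, since clipping to that interval cannot increase the objective.

We turn any pilot estimate $\tilde Y$ into an MTA estimate in three steps, and call the result \emph{path MTA}.
\begin{enumerate}
\item Let $\pi$ list the tasks in increasing order of $\tilde Y_t$, breaking ties by increasing index.
\item Fit a non-increasing sequence to the residuals, and add it to the pilot:
\[
w=\argmin_{v\in\C_\pi}\|\bar Y-\tilde Y-v\|_\Sigma^2,\qquad x=\tilde Y+w .
\]
\item Compute the cumulative residuals and the gaps,
\begin{equation}\label{eq:flux}
J_k=\sum_{j>k}\frac{\bar Y_{\pi(j)}-x_{\pi(j)}}{\Sigma_{\pi(j)\pi(j)}},\qquad
\Delta_k=x_{\pi(k+1)}-x_{\pi(k)} .
\end{equation}
For $1\le k<T$, give tasks $\pi(k)$ and $\pi(k+1)$ the similarity
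\begin{equation}\label{eq:weights}
A_{\pi(k)\pi(k+1)}=
\begin{cases}
0&\text{if }J_k=0,\\
\infty&\text{if }J_k\ne0\text{ and }\Delta_k=0,\\
J_k/\Delta_k&\text{otherwise.}
\end{cases}
\end{equation}
All other pairs get similarity zero.
\end{enumerate}
Lemma~\ref{lem:path} shows that these similarities are non-negative and that \eqref{eq:mta} then returns $Y^*=x$. Step 2 is solved by the pool-adjacent-violators algorithm, so the three steps take $O(T\log T)$ time once the pilot is known.

For example, let $\Sigma=I$, $\bar Y=(0,1,5,4)$ and $\tilde Y=(1,2,3,6)$. Then $w=(0,0,0,-2)$ and $Y^*=(1,2,3,4)$, with $A_{12}=1$, $A_{23}=2$ and $A_{34}=0$.

\section{Related Work}
\label{sec:related}
We discuss the choice of task similarities, complete classes and isotonic regression, and then recall the algebra that the proof needs.

\subsection{Choosing the Task Similarities}
The closest result is the proposition of \citet{FGF} on the generality of MTA form. It covers estimators that move every sample average the same fraction of the way to a common weighted average. \citet{MRP} choose the similarities by clustering the tasks. For high-dimensional means, \citet{MFB} find neighboring tasks by testing, and \citet{BFM} learn convex combinations of sample averages that approach an oracle improvement as the effective dimension grows. In more general learning problems, \citet{ZY} estimate a task covariance that may have negative entries, \citet{DW} adapt to unknown task relatedness, and \citet{WV} bound the error caused by an estimated Laplacian. The guarantees in this literature concern particular procedures and particular kinds of relatedness. We know of no earlier comparison between learned graphs and the class of all estimators.

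\subsection{Complete Classes and Gradient Estimators}
\label{sec:complete}
Call $\tilde Y$ a \emph{gradient estimator} if
\[
\tilde Y=\nabla\psi(\Sigma^{-1}\bar Y)\quad\text{for a differentiable convex }\psi:\R^T\to\R .
\]
There are two main examples. The first is the posterior mean for the normal likelihood and any prior measure $G$ whose marginal density is everywhere finite. Here $\psi(\eta)=\ln\int\exp(\eta^\top m-\frac12\|m\|_\Sigma^2)\,G(dm)$. The second is the minimizer of $\frac12\|\bar Y-x\|_\Sigma^2+\Omega(x)$ for a fixed closed proper convex penalty $\Omega$. Here $\psi$ is the convex conjugate of $\frac12\|x\|_\Sigma^2+\Omega(x)$.

For a normal mean with identity covariance and squared-error loss, the admissible estimators form a complete class \citep[appendix to Chapter 4]{Brown86}. Each of them equals almost everywhere a posterior mean of the kind just described \citep[Theorem 3.1.1]{Brown71}. Rescaling the coordinates gives the following statement.

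\medskip\noindent\textbf{Fact A.} \emph{Let the samples be normal with known variances. For every estimator there is a gradient estimator whose risk $R_\Sigma$ is no larger at any $\mu\in\R^T$.}
\medskip

Other representation results have a similar flavor. \citet{Gribonval} writes posterior means as penalized least-squares estimates with general, possibly non-convex, penalties. Half-quadratic regularization \citep{GR} writes certain edge penalties as quadratic ones with data-dependent weights. A general posterior mean has no exact representation of the form \eqref{eq:mta}, and our subject is the cost of imposing one.

\subsection{Isotonic Regression and Rearrangements}
For $z\in\R^n$ let
\begin{equation}\label{eq:F}
F(z)=\max\{2z^\top v-\|v\|^2:\ v_1\ge\dots\ge v_n\}.
\end{equation}
This is the squared norm of the projection of $z$ onto the non-increasing sequences.

\medskip\noindent\textbf{Fact B} \citep{SGP}. \emph{If $Z_1,\dots,Z_n$ are iid with mean zero and variance $\tau^2$, then $EF(Z)=\tau^2H_n$.}
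\medskip

The normal case is classical \citep{RWD}. We say that a measurable $\Phi:\R^n\to\R$ \emph{measures disorder} if it does not increase when two entries $z_i>z_j$ with $i<j$ are exchanged. Up to sign, this is the monotonicity studied by \citet{HPS}. The function $F$ measures disorder, because such an exchange adds $-(z_i-z_j)(v_i-v_j)\le0$ to $z^\top v$. \citet{Su} uses related exchange arguments to compare isotonic regressions under rankings chosen without seeing the noise. In our problem the ranking depends on the noise.

\subsection{Background on Bruhat Order and Divided Differences}
\label{sec:bruhat}
Let $S_n$ be the group of permutations of $\{1,\dots,n\}$, with $(uv)(j)=u(v(j))$, and let $s_i$ exchange $i$ and $i+1$. A \emph{reduced word} for $u$ is a shortest expression $u=s_{i_1}\cdots s_{i_\ell}$, and its length is $\ell(u)=\ell(u^{-1})$. The reversal $u_0$ satisfies $\ell(uu_0)=\ell(u_0)-\ell(u)$.

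In the \emph{Bruhat order}, $v<u$ if $v$ is reached from $u$ by one or more steps, each of which exchanges two entries of the current permutation that are in decreasing order. Equivalently, $v$ is the product of a proper subword of any given reduced word for $u$ \citep[Chapter 2]{BB}.

For a function $f:S_n\to\R$ define
\[
(\partial_if)(p)=\frac{f(p)-f(ps_i)}{p(i)-p(i+1)} .
\]
Every such $f$ is the restriction of a polynomial to the points $(p(1),\dots,p(n))$, and $\partial_i$ is the restriction of the usual divided difference. The standard relations therefore hold.

\medskip\noindent\textbf{Fact C} \citep[see][]{BGG,Macdonald}. \emph{The operator $\partial_u=\partial_{i_1}\cdots\partial_{i_\ell}$ is the same for all reduced words $u=s_{i_1}\cdots s_{i_\ell}$. Moreover, $\partial_u\partial_v=\partial_{uv}$ if $\ell(uv)=\ell(u)+\ell(v)$, and $\partial_u\partial_v=0$ otherwise.}
\medskip

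Our proof builds functions from these operators in the way that Schubert polynomials are built. It then bounds the size of a set by showing that the functions in a linear space are determined by their values on that set. This counting device is familiar from weak saturation and bootstrap percolation \citep{Kalai,BBMR}.

\section{Theory}
\label{sec:theory}
We first describe which estimates a graph can produce, and then bound the cost of using only those. All proofs are in the appendices.

\subsection{The Range of MTA}

\begin{proposition}\label{prop:range}
Fix $\bar Y$ and $\Sigma$. A vector $x$ solves \eqref{eq:mta} for some symmetric $A$ with entries in $[0,\infty]$ if and only if
\begin{equation}\label{eq:balance}
\sum_{t=1}^T\frac{\bar Y_t-x_t}{\Sigma_{tt}}=0
\qquad\text{and}\qquad
\sum_{t:\,x_t>c}\frac{\bar Y_t-x_t}{\Sigma_{tt}}\ge0\quad\text{for all }c\in\R .
\end{equation}
In that case one can use the path \eqref{eq:weights}, with $\pi$ sorting $x$ in increasing order.
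\end{proposition}

So the tasks estimated above any level must, on balance, have been pulled down. Step 2 of path MTA repairs a pilot that violates this requirement. The cost of the repair is controlled by
\begin{equation}\label{eq:D}
D=\max\{\langle Z,v\rangle_\Sigma:\ v\in\C_\pi,\ \|v\|_\Sigma\le1\}.
\end{equation}

\begin{lemma}\label{lem:path}
For any pilot, the similarities of path MTA lie in $[0,\infty]$, and its estimate is $Y^*=\tilde Y+w$. For every $\mu$,
\[
\|Y^*-\mu\|_\Sigma^2-\|\tilde Y-\mu\|_\Sigma^2\ \le\ 2D\|w\|_\Sigma-\|w\|_\Sigma^2\ \le\ D^2 .
\]
\end{lemma}

Some condition on the pilot is needed to make $D$ small. Take $\Sigma=\tau^2I$, $\mu=0$ and $\tilde Y=-\epsilon\bar Y$ with $\epsilon>0$ small. Path MTA then returns $\bar Y$, and the risk rises by $(1-\epsilon^2)\tau^2T$.

\subsection{A Rearrangement Inequality for Convex Gradients}
The next theorem rules out this behavior for gradient estimators. It says that sorting exchangeable noise by a convex gradient leaves it no more disordered than it was.

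\begin{theorem}\label{thm:rearr}
Let $Z\in\R^n$ be exchangeable, and let $\psi:\R^n\to\R$ be differentiable and convex. Let $\pi$ list the coordinates of $\nabla\psi(Z)$ in increasing order, breaking ties by increasing index. If $\Phi$ measures disorder, then
\[
P\big(\Phi(Z_{\pi(1)},\dots,Z_{\pi(n)})>c\big)\le P\big(\Phi(Z_1,\dots,Z_n)>c\big)\quad\text{for all }c\in\R .
\]
\end{theorem}

Equality holds when $\psi$ is linear. The function $\psi$ need not be symmetric or separable, its mixed derivatives may have any signs, and its gradient need not be Lipschitz.

\subsection{The Risk of Path MTA}
When $\Sigma=\tau^2I$ we have $\tau^2D^2=F(Z_{\pi(1)},\dots,Z_{\pi(T)})$, so Theorem~\ref{thm:rearr} bounds the cost of the repair. Normality plays no role here.

\begin{theorem}\label{thm:risk}
Suppose the errors $Z_t=\bar Y_t-\mu_t$ are iid with mean zero and variance $\tau^2$. Let $\tilde Y$ be a gradient estimator, and let $Y^*$ be path MTA with pilot $\tilde Y$. Then for every $\mu\in\R^T$,
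\begin{align}
R(\mu,Y^*)&\le R(\mu,\tilde Y)+\tau^2H_T,\label{eq:risk1}\\
R(\mu,Y^*)+\tfrac12E\|Y^*-\tilde Y\|^2&\le R(\mu,\tilde Y)+2\tau^2H_T.\label{eq:risk2}
\end{align}
Moreover, $\|Y^*-\mu\|^2-\|\tilde Y-\mu\|^2$ is stochastically no larger than $F(Z)$.
\end{theorem}

By \eqref{eq:risk2}, at each $\mu$ a gradient estimator either lies within mean squared distance $4\tau^2H_T$ of its path MTA version, or has strictly larger risk than that version. The theorem covers the lasso, the trace-norm penalty for tasks arranged in a table, and quadratic penalties that encode negative task correlations, each with fixed tuning parameters.

\subsection{The Exact Price of MTA Form}
\label{sec:price}
Define the \emph{price} of a class of estimators as the infimum of the constants $c$ with the following property: for every estimator $\tilde Y$, some $\hat Y$ in the class has $R(\mu,\hat Y)\le R(\mu,\tilde Y)+c$ for all $\mu$. An essentially complete class has price zero.

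\begin{theorem}\label{thm:price}
Let the samples be normal, with $\Sigma=\tau^2I$ known, and let $T\ge1$.
\begin{enumerate}
\item[(a)] For every estimator $\tilde Y$ there is a path MTA estimator $Y^*$ that satisfies \eqref{eq:main}.
\item[(b)] For every $c<\tau^2H_T$ there are an estimator $\tilde Y$ and a mean $\mu$ such that every MTA estimator has $R(\mu,Y^*)>R(\mu,\tilde Y)+c$. This holds for arbitrary graphs, even randomized ones.
\end{enumerate}
Hence the class of MTA estimators has price exactly $\tau^2H_T$.
\end{theorem}

In (a) the pilot is $\tilde Y$ itself when $\tilde Y$ is a gradient estimator. Otherwise it is supplied by Fact A, which is an existence statement. Part (b) uses widely separated means and a constant estimator. For $T\ge3$, the James--Stein estimator centered at the same point has risk $2\tau^2$ there. So matching only the minimax estimators already costs at least $\tau^2(H_T-2)$.

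The price is the same if all weights must be finite. If the infinite weights are replaced by an integer $M$, the solution of \eqref{eq:mta} converges to $Y^*$ as $M\to\infty$. Choose the least $M$ for which it is within $\epsilon/(1+\|\bar Y-Y^*\|)$ of $Y^*$. The loss then changes by at most $2\epsilon(1+\|Z\|)+\epsilon^2$, whose mean tends to zero with $\epsilon$, uniformly in $\mu$.

\subsection{Unequal Variances}
With unequal variances the errors are no longer exchangeable, but they can be split into exchangeable pieces. Put
\[
s=\max_t\Sigma_{tt},\qquad \kappa=\sum_{t=1}^T\frac{s}{\Sigma_{tt}},\qquad
B(\kappa)=\min_{K=1,2,\dots}\Big(1+\frac3{\sqrt K}\Big)^2\big(1+\ln(K\kappa)\big).
\]
Thus $\kappa$ is at most $T$ times the ratio of the largest to the smallest $\Sigma_{tt}$. Taking $K=\lceil\ln^2\kappa\rceil$ shows that $B(\kappa)=\ln\kappa+O(\ln\ln\kappa)$ as $\kappa\to\infty$.

\begin{theorem}\label{thm:unequal}
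The following bounds hold simultaneously for all $\mu\in\R^T$.
\begin{enumerate}
\item[(a)] Suppose all $n=\sum_tN_t$ errors $Y_{ti}-\mu_t$ are iid with finite positive variance. Then path MTA with a gradient pilot $\tilde Y$ has $R_\Sigma(\mu,Y^*)\le R_\Sigma(\mu,\tilde Y)+H_n$.
\item[(b)] Suppose the samples are normal with arbitrary known variances. Then for every estimator $\tilde Y$, some path MTA estimator has $R_\Sigma(\mu,Y^*)\le R_\Sigma(\mu,\tilde Y)+B(\kappa)$.
\item[(c)] In the model of (b), for every estimator $\tilde Y$, some MTA estimator on a randomized data-dependent path has $R(\mu,Y^*)\le R(\mu,\tilde Y)+sB(\kappa)$.
\end{enumerate}
\end{theorem}

For comparison, $R_\Sigma(\mu,\bar Y)=T$. We do not claim that these three constants are the best possible.

\subsection{Vector-Valued Tasks}
Many properties of MTA carry over to tasks with means in $\R^d$, where one graph smooths all $d$ coordinates. Near-completeness does not.

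\begin{proposition}\label{prop:vector}
Let $\bar Y_t\sim\N(\mu_t,\tau^2I_d)$ independently, with $\tau^2$ known, and sum the squared error over tasks and coordinates. If each coordinate may have its own learned graph, the price of MTA is exactly $d\tau^2H_T$. If all coordinates share one learned graph, the price is at least $\tau^2\big((d-1)T+H_T\big)$.
\end{proposition}

For $d\ge2$ the second price exceeds half the risk of the sample averages.

\section{Applications}
\label{sec:apps}
Throughout this section the samples are scalar and normal, and $\Sigma=\tau^2I$ is known.

\subsection{Bayes and Minimax Estimation}
Because \eqref{eq:main} holds at every $\mu$, it transfers any risk guarantee to MTA.

\begin{corollary}\label{cor:bayes}
For every non-empty $\Theta\subseteq\R^T$, the minimax risk over $\Theta$ among path MTA estimators exceeds the unrestricted minimax risk by at most $\tau^2H_T$. For every probability prior on $\R^T$, path MTA with the posterior mean $\tilde Y$ as pilot has excess Bayes risk
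\[
E\|Y^*-\tilde Y\|^2\le\tau^2H_T ,
\]
where the expectation is over both $\mu$ and the data.
\end{corollary}

The prior may have any dependence between the tasks. Whenever the minimax or Bayes risk grows faster than $\tau^2\ln T$, MTA attains it asymptotically, leading constant included.

\subsection{Nonparametric Empirical Bayes}
Some important estimators need no repair at all. Let $\hat G$ be a finitely supported maximizer of $\prod_t\int\exp\{-(\bar Y_t-m)^2/2\tau^2\}\,G(dm)$ over all distributions $G$ on $\R$. Such a maximizer always exists \citep{Lindsay}. The estimator of \citet{JZ} takes the posterior mean of each $\mu_t$ under $\hat G$.

\begin{corollary}\label{cor:npmle}
Suppose $\tilde Y=P\bar Y$ for a doubly stochastic matrix $P$, which may depend on the data, and suppose that $\bar Y_r\le\bar Y_t$ implies $\tilde Y_r\le\tilde Y_t$. Then $\tilde Y$ is exactly an MTA estimator on a path. In particular, this holds for the estimator of \citet{JZ}.
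\end{corollary}

The known oracle inequalities for that estimator are therefore guarantees for MTA, with the similarities given by \eqref{eq:weights}.

\section{Summary}
For scalar normal means with a common known variance $\tau^2$, requiring an estimator to be a graph smoother with learned non-negative similarities costs exactly $\tau^2H_T$ in the worst case, and paths suffice. Any larger advantage that an oracle graph holds over all learned graphs is therefore out of reach of every other estimator as well. The reason is that admissible estimators are convex gradients, and a convex gradient cannot sort noise into a more disordered arrangement than chance does. The exact price remains open for unequal or unknown variances, and for vector-valued tasks with a shared graph.

\appendix

\section*{Appendix A: Proofs of Proposition~\ref{prop:range} and Lemma~\ref{lem:path}}
We begin with an observation used in both proofs. Take any $x\in\R^T$ and any order $\pi$, and define $J_k$ and $\Delta_k$ by \eqref{eq:flux}. If $J_0=0$, summation by parts gives
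\begin{equation}\label{eq:parts}
\langle\bar Y-x,h\rangle_\Sigma=\sum_{k=1}^{T-1}J_k\,(h_{\pi(k+1)}-h_{\pi(k)})\qquad\text{for all }h\in\R^T .
\end{equation}

\noindent\textbf{Claim.} \emph{If $J_0=0$ and $J_k\Delta_k\ge0$ for $1\le k<T$, then the weights \eqref{eq:weights} lie in $[0,\infty]$, and $x$ solves \eqref{eq:mta} for them.}

\medskip
The weights are clearly non-negative. The objective is finite and strictly convex on the subspace of vectors that agree across every infinite edge, and $x$ lies in this subspace. For $h$ in the subspace, half the derivative of the objective at $x$ in direction $h$ is
\[
-\langle\bar Y-x,h\rangle_\Sigma+\sum_{k:\ \text{edge $k$ is finite}}J_k\,(h_{\pi(k+1)}-h_{\pi(k)}).
\]
The infinite edges contribute nothing to \eqref{eq:parts}, so this derivative is zero. The claim follows.

\begin{proof}[Proof of Proposition~\ref{prop:range}]
Suppose $x$ solves \eqref{eq:mta}, and let $S=\{t:x_t>c\}$. No infinite edge joins $S$ to its complement. We may therefore differentiate the objective along the indicator vector of $S$, which gives
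\begin{equation}\label{eq:cut}
\sum_{t\in S}\frac{\bar Y_t-x_t}{\Sigma_{tt}}=\sum_{t\in S,\ r\notin S}A_{rt}(x_t-x_r)\ge0 .
\end{equation}
Taking $c<\min_tx_t$ gives the equality in \eqref{eq:balance}.

Conversely, assume \eqref{eq:balance} and let $\pi$ sort $x$. Then $J_0=0$ and $\Delta_k\ge0$. If $\Delta_k>0$, taking $c=x_{\pi(k)}$ shows that $J_k\ge0$. The claim applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
Since $w$ is a projection onto a closed convex cone, $x=\tilde Y+w$ satisfies
\begin{equation}\label{eq:proj}
\langle\bar Y-x,v\rangle_\Sigma\le0\quad\text{for all }v\in\C_\pi,\qquad\langle\bar Y-x,w\rangle_\Sigma=0 .
\end{equation}
Taking $v=\pm\one$ gives $J_0=0$. Taking $v$ to be minus the indicator of $\{\pi(j):j>k\}$ gives $J_k\ge0$. Now put $h=w$ in \eqref{eq:parts}. Every term of the sum is non-positive and the total is zero. Hence $J_k>0$ forces $w_{\pi(k+1)}=w_{\pi(k)}$, and then $\Delta_k=\tilde Y_{\pi(k+1)}-\tilde Y_{\pi(k)}\ge0$. The claim shows that $Y^*=x$.

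By the equality in \eqref{eq:proj}, $\langle x-\mu,w\rangle_\Sigma=\langle Z,w\rangle_\Sigma$. Therefore
\begin{align*}
\|x-\mu\|_\Sigma^2-\|\tilde Y-\mu\|_\Sigma^2
&=2\langle x-\mu,w\rangle_\Sigma-\|w\|_\Sigma^2\\
&=2\langle Z,w\rangle_\Sigma-\|w\|_\Sigma^2
\le2D\|w\|_\Sigma-\|w\|_\Sigma^2\le D^2 .\qedhere
\end{align*}
\end{proof}

\section*{Appendix B: Proof of Theorem~\ref{thm:rearr}}
Fix numbers $a_1\le\dots\le a_n$. For $p\in S_n$, let $z^p$ be the vector that has $a_j$ in coordinate $p(j)$. An exchangeable $Z$ has the law of $z^p$, where $a$ is the vector of its order statistics and $p$ is uniform and independent of $a$. So it suffices to prove the theorem for fixed $a$ and uniform $p$.

Let $\pi_p$ be the order obtained by sorting $\nabla\psi(z^p)$, and put $u_p=\pi_p^{-1}p$. The sorted vector is then
\[
(z^p_{\pi_p(1)},\dots,z^p_{\pi_p(n)})=z^{u_p}.
\]
A downward step in the Bruhat order exchanges entries $u(i)>u(j)$ with $i<j$. In $z^u$, this moves $a_j$ to the later position $u(i)$, and moves $a_i\le a_j$ to the earlier position $u(j)$. Hence $v\le u$ implies $\Phi(z^v)\le\Phi(z^u)$. So $U=\{u:\Phi(z^u)\le c\}$ is a \emph{lower set}: it contains everything below any of its elements. The theorem follows from the next lemma.

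\begin{lemma}\label{lem:count}
For every lower set $U\subseteq S_n$, we have $|\{p:u_p\in U\}|\ge|U|$.
\end{lemma}

\begin{proof}
\emph{Step 1: a height function.} Give each $p$ the height
\[
h(p)=\Big(\psi(z^p),\ \sum_tt\,z^p_t,\ \sum_jj\,u_p(j)\Big),
\]
and compare heights lexicographically. The last two components serve only to handle ties. We show that
\begin{equation}\label{eq:height}
v<u_p\quad\Longrightarrow\quad h(\pi_pv)>h(p).
\end{equation}
Put $q=\pi_pv$ and $g=\nabla\psi(z^p)$. Follow a chain of downward steps from $u_p$ to $v$. Multiplying the chain on the left by $\pi_p$ gives a sequence of exchanges leading from $z^p$ to $z^q$. Each exchange moves some $a_j$ from a coordinate $r$ to a coordinate $t$ that comes later in $\pi_p$, and moves some $a_i$ with $i<j$ from $t$ to $r$. It changes $g^\top z$ by $(a_j-a_i)(g_t-g_r)\ge0$. By convexity,
\[
\psi(z^q)\ge\psi(z^p)+g^\top(z^q-z^p)\ge\psi(z^p).
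\]
There are three cases.
\begin{itemize}
\item Some exchange has $a_j>a_i$ and $g_t>g_r$. Then the first component of the height strictly increases.
\item Some exchange has $a_j>a_i$, and all such exchanges have $g_t=g_r$. The tie-breaking rule gives $t>r$ for each of them, so the second component strictly increases.
\item All exchanges have $a_j=a_i$. Then $z^q=z^p$, so $\pi_q=\pi_p$ and $u_q=v$. The first two components are unchanged. Each downward step adds $(j-i)(u(i)-u(j))>0$ to the third.
\end{itemize}
This proves \eqref{eq:height}.

\emph{Step 2: a linear relation.} Expanding $\partial_u$ along a reduced word gives, for every $f$ and every $\pi\in S_n$,
\begin{equation}\label{eq:expand}
(\partial_uf)(\pi)=c_{u,u}(\pi)f(\pi u)+\sum_{v<u}c_{u,v}(\pi)f(\pi v),\qquad c_{u,u}(\pi)\ne0,
\end{equation}
with coefficients that do not depend on $f$. Indeed, the expansion has one term for each subword. The proper subwords have products $v<u$. The coefficient of the full word is, up to sign, a product of reciprocals of non-zero integers.

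\emph{Step 3: a space of dimension $|U|$.} By \eqref{eq:expand} the operator $\partial_{u_0}$ is not zero. Choose $f_*$ with $\partial_{u_0}f_*\ne0$, and set
\[
f_u=\partial_{u^{-1}u_0}f_*\qquad(u\in S_n).
\]
Fact C gives $\partial_uf_u=\partial_{u_0}f_*\ne0$. It also shows that $\partial_vf_u\ne0$ requires $\ell(vu^{-1}u_0)=\ell(v)+\ell(u^{-1}u_0)$, which is the same as $\ell(u)=\ell(uv^{-1})+\ell(v)$. In that case some reduced word for $u$ ends with a reduced word for $v$, so $v\le u$. Thus
\begin{equation}\label{eq:triangular}
\partial_uf_u\ne0,\qquad\partial_vf_u=0\quad\text{unless }v\le u .
\end{equation}
The $f_u$ are linearly independent. To see this, take a non-trivial combination, let $u$ be maximal among the indices with non-zero coefficients, and apply $\partial_u$. So $V=\operatorname{span}\{f_u:u\in U\}$ has dimension $|U|$. Since $U$ is a lower set, \eqref{eq:triangular} gives $\partial_vf=0$ for all $f\in V$ and all $v\notin U$.

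\emph{Step 4: restriction is injective.} Suppose that $f\in V$ is not zero but vanishes on $\{p:u_p\in U\}$. Among the $p$ with $f(p)\ne0$, choose one of greatest height. Then $u_p\notin U$, so $\partial_{u_p}f=0$. Evaluate \eqref{eq:expand} with $u=u_p$ and $\pi=\pi_p$, so that $\pi u=p$. By \eqref{eq:height}, all the points $\pi_pv$ with $v<u_p$ are higher than $p$, and $f$ vanishes at them. This leaves
\[
0=c_{u_p,u_p}(\pi_p)\,f(p),
\]
a contradiction. Restriction to $\{p:u_p\in U\}$ is therefore injective on $V$, and that set has at least $\dim V=|U|$ elements.
\end{proof}

\section*{Appendix C: Proofs of Theorem~\ref{thm:risk} and Theorem~\ref{thm:price}(a)}
Fix $\mu$. The function $z\mapsto\tau^2\psi((\mu+z)/\tau^2)$ is differentiable and convex, and its gradient at $Z$ is $\tilde Y$. So the order used by path MTA is of the kind covered by Theorem~\ref{thm:rearr}. Maximizing over the length of $v$ in \eqref{eq:F} shows that
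\[
\tau^2D^2=F(Z_{\pi(1)},\dots,Z_{\pi(T)}).
\]
Since $F$ measures disorder, $\tau^2D^2$ is stochastically no larger than $F(Z)$. Fact B then gives $ED^2\le H_T$.

Multiply the inequality of Lemma~\ref{lem:path} by $\tau^2$. This proves the stochastic bound and \eqref{eq:risk1}. For \eqref{eq:risk2}, use instead $2Db-b^2\le2D^2-b^2/2$ with $b=\|w\|_\Sigma$. This proves Theorem~\ref{thm:risk}.

For Theorem~\ref{thm:price}(a), use Fact A to choose a gradient estimator whose risk is nowhere larger than that of $\tilde Y$. Take it as the pilot and apply \eqref{eq:risk1}. \qed

\section*{Appendix D: Proofs of Theorem~\ref{thm:price}(b) and Proposition~\ref{prop:vector}}
We prove the lower bound for a shared graph in any dimension $d\ge1$. The case $d=1$ is Theorem~\ref{thm:price}(b). Rescale so that $\tau=1$, and let a superscript $(j)$ denote the vector in $\R^T$ of $j$th coordinates. Define $\mu_M$ by
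\[
\mu_M^{(1)}=M\cdot(1,2,\dots,T),\qquad\mu_M^{(j)}=0\quad(j\ge2).
\]
The constant estimator $\tilde Y=\mu_M$ has zero risk at $\mu_M$. For an error array $z$, let $\lambda_M(z)$ be the infimum over all graphs of the loss of MTA when the mean is $\mu_M$ and the data are $\mu_M+z$. It is measurable, because the infimum can be taken over finite rational weights. We claim that for every $z$,
\begin{equation}\label{eq:liminf}
\liminf_{M\to\infty}\lambda_M(z)\ge F(z^{(1)})+\sum_{j=2}^d\|z^{(j)}\|^2 .
\end{equation}

It suffices to consider a sequence of values $M\to\infty$ and graphs along which the loss is bounded. Let $x$ be the corresponding estimate. For large $M$, the entries of $x^{(1)}$ increase with gaps of at least $M/2$. By Proposition~\ref{prop:range} and \eqref{eq:parts}, every non-increasing $v$ satisfies $(\mu_M^{(1)}+z^{(1)}-x^{(1)})^\top v\le0$. Hence
\[
\|x^{(1)}-\mu_M^{(1)}\|^2\ge2(x^{(1)}-\mu_M^{(1)})^\top v-\|v\|^2\ge2(z^{(1)})^\top v-\|v\|^2 .
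\]
Maximizing over $v$ shows that the first coordinate contributes at least $F(z^{(1)})$ to the loss.

Next apply \eqref{eq:cut} to the first coordinate. Its left side is bounded, and every pair of tasks is separated by some level $c$. So every off-diagonal weight is $O(1/M)$, and $L\to0$. For $j\ge2$ it follows that $x^{(j)}=(I+L)^{-1}z^{(j)}\to z^{(j)}$. This proves \eqref{eq:liminf}.

Every MTA estimator, randomized or not, has risk at least $E\lambda_M(Z)$ at $\mu_M$. By Fatou's lemma and Fact B,
\[
\liminf_{M\to\infty}E\lambda_M(Z)\ge H_T+(d-1)T .
\]
This proves Theorem~\ref{thm:price}(b) and the bound for a shared graph.

Now allow one graph for each coordinate. Taking $\mu^{(j)}=M\cdot(1,\dots,T)$ for every $j$, and using the case $d=1$ in each coordinate, shows that the price is at least $dH_T$. For the upper bound, apply Fact A in $\R^{Td}$ to obtain a gradient pilot. Conditionally on the other coordinates of the data, its $j$th coordinate is a gradient estimator based on $\bar Y^{(j)}$. Apply \eqref{eq:risk1} conditionally, and sum over $j$. \qed

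\section*{Appendix E: Proof of Theorem~\ref{thm:unequal}}
Let $\tilde Y=\nabla\psi(\Sigma^{-1}\bar Y)$ be a gradient pilot with order $\pi$, and put $\zeta=\Sigma^{-1}Z$. For $\xi\in\R^T$ define
\[
D_\pi(\xi)=\max\{\xi^\top v:\ v\in\C_\pi,\ \|v\|_\Sigma\le1\}.
\]
This function of $\xi$ is non-negative, continuous and subadditive, and $D=D_\pi(\zeta)$.

\begin{lemma}\label{lem:layer}
Suppose $\zeta=\xi+\xi'$ with $\xi_t=\sum_{i=1}^{m_t}X_{ti}$ and $m_t\ge0$. Suppose the $m=\sum_tm_t$ variables $X_{ti}$ are iid with mean zero and variance $\rho$, and are independent of $\xi'$. Then, with $H_0=0$,
\[
ED_\pi(\xi)^2\le\rho\,\max_t(m_t\Sigma_{tt})\,H_m .
\]
\end{lemma}

\begin{proof}
The case $m=0$ is trivial. Otherwise condition on $\xi'$, and list the $X_{ti}$ task by task. As a function of these variables, $\psi(\Sigma^{-1}\mu+\xi+\xi')$ is differentiable and convex, and its partial derivative in $X_{ti}$ is $\tilde Y_t$. The sorting in Theorem~\ref{thm:rearr} therefore keeps the variables of each task together and lists the tasks in the order $\pi$. Call the sorted vector $X'$. Theorem~\ref{thm:rearr} and Fact B give $EF(X')\le\rho H_m$.

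Given $v\in\C_\pi$, form $v'\in\R^m$ by writing each $v_t$ exactly $m_t$ times, in the order $\pi$. Then $v'$ is non-increasing, so
\[
\xi^\top v=X'^\top v'\le\sqrt{F(X')}\,\|v'\|,\qquad\|v'\|^2\le\max_t(m_t\Sigma_{tt})\,\|v\|_\Sigma^2 .
\]
The lemma follows.
\end{proof}

\noindent\emph{Part (a).} Let $\sigma^2$ be the common variance. Apply Lemma~\ref{lem:layer} with $X_{ti}=(Y_{ti}-\mu_t)/\sigma^2$, $m_t=N_t$ and $\xi'=0$. Here $\rho=1/\sigma^2$ and $m_t\Sigma_{tt}=\sigma^2$, so $ED^2\le H_n$. Now use Lemma~\ref{lem:path}.

\medskip\noindent\emph{Part (b).} By Fact A we may assume that $\tilde Y$ is a gradient estimator. Fix an integer $K\ge1$, and take binary expansions
\[
\frac{Ks}{\Sigma_{tt}}=m_{t0}+\sum_{j\ge1}2^{-j}m_{tj},
\]
where $m_{t0}$ is a non-negative integer and $m_{tj}\in\{0,1\}$ for $j\ge1$. Put $\rho_j=2^{-j}/(Ks)$, so that $\sum_{j\ge0}\rho_jm_{tj}=1/\Sigma_{tt}$. We can then realize the normal vector $\zeta$ as an almost surely convergent sum $\sum_{j\ge0}\xi^j$. Here $\xi^j_t$ is a sum of $m_{tj}$ variables with law $\N(0,\rho_j)$, and all these variables are independent.

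Each $\xi^j$ involves at most $K\kappa$ variables, because $T\le\kappa$. Also $\rho_0m_{t0}\Sigma_{tt}\le1$, and $\rho_jm_{tj}\Sigma_{tt}\le2^{-j}/K$ for $j\ge1$. Subadditivity, Minkowski's inequality and Lemma~\ref{lem:layer} give
\[
\sqrt{ED^2}\le\Big(1+\frac1{\sqrt K}\sum_{j\ge1}2^{-j/2}\Big)\sqrt{1+\ln(K\kappa)} .
\]
The series equals $1+\sqrt2<3$. So $ED^2\le B(\kappa)$, and Lemma~\ref{lem:path} completes the proof.

\medskip\noindent\emph{Part (c).} First take a finitely supported prior, with posterior mean $\delta$, and let $Y^*$ be path MTA with pilot $\delta$. By orthogonality, the Bayes risk of $Y^*$ exceeds that of $\delta$ by $E\|Y^*-\delta\|^2$ for the risk $R$, and by $E\|Y^*-\delta\|_\Sigma^2$ for the risk $R_\Sigma$. By the proof of (b),
\[
E\|Y^*-\delta\|^2\le sE\|Y^*-\delta\|_\Sigma^2\le sB(\kappa).
\]
So for any estimator $\tilde Y$, the prior average of $R(\mu,Y^*)$ exceeds that of $R(\mu,\tilde Y)$ by at most $sB(\kappa)$.

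We may assume that $\tilde Y$ has finite risk somewhere. Choose $\mu^1,\mu^2,\dots$ such that the pairs $(\mu^i,R(\mu^i,\tilde Y))$ form a dense subset of $\{(\mu,R(\mu,\tilde Y)):R(\mu,\tilde Y)<\infty\}$. For each $k$, consider the vectors of excess risks over $\tilde Y$ at $\mu^1,\dots,\mu^k$ that are obtained by choosing at random among finitely many path MTA estimators. They form a convex set. This set meets $\{e\in\R^k:\max_ie_i<sB(\kappa)+1/k\}$, for otherwise a separating hyperplane would give a prior contradicting the previous paragraph. Let $Y^k$ be a randomized estimator whose excess risks lie in the intersection.

Under $\mu=0$, the joint laws of $(\bar Y,Y^k)$ are tight, because $\|Y^k\|_\infty\le\|\bar Y\|_\infty$. They are supported on the pairs $(\bar Y,x)$ that satisfy \eqref{eq:balance}. This set is closed: by summation by parts, \eqref{eq:balance} says that $\sum_t\varphi(x_t)(\bar Y_t-x_t)/\Sigma_{tt}\ge0$ for every continuous non-decreasing $\varphi$. A subsequential weak limit thus defines a randomized estimator $Y^*$, which by Proposition~\ref{prop:range} is MTA on a path.

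The risk at $\mu$ is the integral of $\|x-\mu\|^2\,(dP_\mu/dP_0)(\bar Y)$ against the joint law. This integrand is continuous, and on the common support it is bounded by an integrable function of $\bar Y$ alone, locally uniformly in $\mu$. The law of $\bar Y$ does not depend on $k$. Hence the risks converge along the subsequence, and $R(\mu,Y^*)$ is continuous in $\mu$. The bound in (c) therefore holds at every $\mu^i$. By density it holds wherever $\tilde Y$ has finite risk, and elsewhere it is trivial. \qed

\section*{Appendix F: Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:bayes}]
For the minimax statement, take the supremum of \eqref{eq:main} over $\Theta$ and then the infimum over $\tilde Y$. For the Bayes statement, note that the posterior mean is a gradient estimator with Bayes risk at most $\tau^2T$. Integrate \eqref{eq:risk1} against the prior, and use $E\|Y^*-\mu\|^2=E\|\tilde Y-\mu\|^2+E\|Y^*-\tilde Y\|^2$.
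\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:npmle}]
Let $S=\{t:\tilde Y_t>c\}$. By the order assumption, $S$ indexes $|S|$ largest sample averages. Since $P$ is doubly stochastic, $\sum_{t\in S}\tilde Y_t$ is a combination of the sample averages with coefficients in $[0,1]$ that sum to $|S|$. It is therefore at most $\sum_{t\in S}\bar Y_t$, with equality when $S$ contains all tasks. So \eqref{eq:balance} holds, and Proposition~\ref{prop:range} applies.

For the empirical Bayes estimator, let $\theta_j$ be the atoms of $\hat G$, let $p_{tj}$ be the posterior probability of $\theta_j$ for task $t$, and put $n_j=\sum_tp_{tj}>0$. The derivative of the log-likelihood in $\theta_j$ vanishes, so $\theta_j=\sum_tp_{tj}\bar Y_t/n_j$. Hence
\[
\tilde Y_r=\sum_jp_{rj}\theta_j=\sum_tP_{rt}\bar Y_t,\qquad P_{rt}=\sum_j\frac{p_{rj}p_{tj}}{n_j}.
\]
The matrix $P$ is symmetric and non-negative, and its rows sum to one. Finally, the posterior mean under $\hat G$ is a non-decreasing function of the observation, because its derivative is the posterior variance divided by $\tau^2$.
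\end{proof}

\end{document}
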